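# Connections in Networks: Hardness from First Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conrad, Gomes, van Hoeve, Sabharwal, and Suter showed that the *connection subgraph problem* without terminals is NP-complete on planar graphs, and that on general graphs its minimum cost is NP-hard to approximate within a factor of 1.36. Their proofs rest on the hardness of the planar Steiner tree problem and on the Dinur–Safra theorem. We prove both results directly, with all costs and utilities in {0, 1}. First, we obtain planar NP-completeness by one reduction from Satisfiability, whose soundness is a pigeonhole argument. Second, we obtain the approximation hardness on general graphs, for every constant factor below 2, without invoking the PCP theorem. The only hardness results we assume are the NP-completeness of Satisfiability and 3-Coloring.

## 1 Introduction

A hardness proof for a network design problem is often the last link in a long chain of reductions. That link may be short, while the reason for the hardness lies in the results it quotes. In this paper we shorten the whole chain for the connection subgraph problem, which asks for a connected set of vertices with low total cost and high total utility. Conrad et al. [8] studied it as a model for wildlife corridors and social networks, and proved two theorems about its worst-case complexity.

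Their main theorem states that the problem is NP-complete on planar graphs without terminals. The proof starts from the planar Steiner tree problem. The classical route to that problem leads from Satisfiability through Vertex Cover, planar Vertex Cover (by a crossover gadget [16]), and planar Connected Vertex Cover [15]. Dey, Kolay, and Singh [9] observed that on a star the connection subgraph problem contains Knapsack. If the hardness of Knapsack is granted, this is the shortest argument for weights written in binary. However, it leaves all the work to a special case of the problem. It also loses the *strong* NP-hardness that the Steiner tree route provides, since stars with polynomially bounded weights are easy.

We go from unrestricted Satisfiability to planar instances with 0/1 weights in one step. Variables are concentric rings and clauses are rays. Along each ray, $n$ purchased vertices must reach $n+1$ prizes, and only a true literal of the clause can reach two. Even cycles are a standard representation of variables (see, e.g., [19]), and Garey, Graham, and Johnson [14] laid out a non-planar problem directly in the plane for geometric Steiner trees. In our layout, the count along a ray both checks the clause and carries it across the other variables, so no separate crossover gadget is needed.

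The second theorem of [8] states that the minimum cost is NP-hard to approximate within 1.36. It is inherited from Dinur and Safra [11], who build on the PCP theorem. Larger factors are already known through Set Cover, up to a logarithmic one [12]. Closest to our aim is Goldreich [17], who gives a simple derivation of factors approaching 2 for hypergraph vertex cover from known PCP results. These routes all include a proof of the PCP theorem, which remains substantial even in its simplified forms [1, 10].

We avoid that theorem by measuring how many variables of a constraint system must be left *unassigned*, rather than how many constraints must be violated. This quantity can be amplified in a few lines (Lemma 3), without expanders, proof composition, or any test of the new encoding. We have not found this argument in the literature, although its ingredients are familiar: two-query decoding of the Hadamard code [6], pairwise independent sampling [7], and amplification in rounds [10]. Hadamard codes were used to create gaps in parameterized complexity by Lin [20], and PCP-free hardness proofs are known for coding problems [5]. Our starting point (Lemmas 1 and 2) is a version of the classical polylogarithmic proof checker [2, 3, 13], with the vanishing certificate of Ben-Sasson and Sudan [4], applied to 3-Coloring as in [1]. We prove it in full.

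Section 2 defines the problem. Section 3 proves planar NP-completeness, and Section 4, which is independent of it, proves hardness of approximation. Section 5 discusses the scope of the two proofs.

## 2 Connection Subgraph Problem

We use the formulation of [8]. All costs, utilities, and bounds are non-negative integers.

**Definition 1 (Connection Subgraph Problem).** *An instance consists of an undirected graph $G=(V,E)$, terminals $T\subseteq V$, a cost and a utility for each vertex, and bounds $C$ and $U$. A solution is a vertex-induced subgraph $H$ such that*

1. *$H$ is connected,*
2. *every terminal lies in $H$,*
3. *the total cost of $H$ is at most $C$, and*
4. *the total utility of $H$ is at least $U$.*

The decision version asks whether a solution exists. **Utility Optimization** drops condition 4 and maximizes utility. **Cost Optimization** drops condition 3 and minimizes cost.

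All our instances have $T=\emptyset$ and two kinds of vertices. A *prize* has cost 0 and utility 1, and an *option* has cost 1 and utility 0. We always set $U$ to the number of prizes, which is at least two. Conditions 1 and 4 then force $H$ to contain every prize, together with a neighbor of every prize.

## 3 NP-Completeness on Planar Graphs

**Theorem 1 (NP-Completeness).** *Deciding whether a connection subgraph instance has a solution is NP-complete, even if the graph is planar, there are no terminals, and all costs and utilities are 0 or 1.*

*Proof.* A proposed solution can be checked in polynomial time. For hardness, we reduce from Satisfiability [18]. Consider a CNF formula with variables $x_1,\dots,x_n$ and clauses $K_0,\dots,K_{m-1}$, where $m\ge2$.

Draw concentric circles numbered $0,\dots,n$ from the inside out, and let *ring* $i$ lie between circles $i-1$ and $i$. Cut the picture into $4m$ sectors, numbered modulo $4m$. This divides each ring into $4m$ *cells*. The cells of ring $i$ carry the literal $x_i$ in even sectors and $\neg x_i$ in odd sectors. Sectors $4j$ and $4j+1$ *belong to* $K_j$.

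A cell is *split* if it belongs to a clause that does not contain its literal. A split cell holds two options, one facing its inner circle and one facing its outer circle. Every other cell holds a single option, which faces both circles. The prizes and edges are as follows (see Fig. 1).

- On each wall between consecutive cells of a ring, a prize $g$ is adjacent to all options in those two cells.
- For $0\le i\le n$ and each $j$, a prize $p_{i,j}$ is adjacent to the options facing circle $i$ in sectors $4j$ and $4j+1$.
- For $0\le i\le n$ and each $j$, a prize $h_{i,j}$ is adjacent to the options facing circle $i$ in sectors $4j+1,\dots,4j+4$.

Finally, merge all the $h_{0,j}$ into a single prize, the *center*, and set $C=2mn$. The instance has size $O(mn)$.

```
sector           4j         4j+1        4j+2        4j+3
circle i    ==h==   ====p====   ==============h==============
            |           |     o     |           |           |
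            g     o     g - - - - - g     o     g     o     g
            |           |     o     |           |           |
circle i-1  ==h==   ====p====   ==============h==============
literal          x_i        ¬x_i         x_i        ¬x_i
```

**Fig. 1.** Part of ring $i$, unrolled, when $K_j$ contains $x_i$ but not $\neg x_i$. Each option (o) is adjacent to the prizes bordering its cell or half-cell.

To see that the graph is planar, draw the prizes as pairwise disjoint pieces of the walls and circles, as in the figure. The edges of each option form a star inside its own cell or half-cell, so no edges cross. Now contract each piece to a point, and merge the $h_{0,j}$ through the empty central disc.

First, let $H$ be a solution. Because of the prizes $g$, it meets at least one of any two consecutive cells of a ring, and so spends at least $2m$ on each ring. The budget forces equality. Hence in ring $i$ it takes exactly one option from every other cell, and no further options. These cells all carry the same literal, which we declare true.

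The two sectors of $K_j$ now contain exactly $n$ options of $H$, and each of the $n+1$ prizes $p_{0,j},\dots,p_{n,j}$ is adjacent to one of them. One of these options therefore faces two circles. Its cell is not split, so its literal, which is true, occurs in $K_j$. Thus the formula is satisfied.

Conversely, take a satisfying assignment. Let $H$ consist of all prizes and one option from each cell carrying a true literal, at total cost $2mn$. To choose in the split cells of $K_j$, fix a ring $k$ whose true literal occurs in $K_j$. Take the inner option in rings $i<k$ and the outer option in rings $i>k$. The option in ring $k$ faces both ways, so every $p_{i,j}$ has a chosen neighbor, as does every prize $g$.

For $1\le i\le n$, the prizes $h_{i-1,j}$ and $h_{i,j}$ have a common chosen neighbor in sector $4j+2$ or $4j+3$. So $H$ connects every $h_{i,j}$ to the center. Since every option is adjacent to some $h_{i,j}$, the subgraph $H$ is connected. ∎

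An algorithm for either optimization version also solves the decision version, which gives:

**Corollary 1 (NP-Hardness of Optimization).** *Cost Optimization and Utility Optimization are NP-hard on planar graphs with no terminals and with costs and utilities in {0, 1}.*

## 4 Hardness of Approximation

We now reduce from 3-Coloring [16]. Let $\widehat G$ be a graph on $n\ge2$ vertices, let $t$ be the least integer with $t^t\ge n$, and put $d=3t$. Let $\mathbb F$ be the field of characteristic 3 whose size $q$ satisfies $d^7\le q<3d^7$; it can be constructed by exhaustive search. Fix a set $I\subseteq\mathbb F$ of size $t$. Note that $q^{O(t)}=n^{O(1)}$, and that $t\to\infty$ with $n$.

A *system* of arity $k$ has variables ranging over $\mathbb F$ and a list of constraints, each given as a table on between 1 and $k$ variables. A partial assignment is *consistent* if it satisfies every constraint whose variables are all assigned. The *deficit* $\gamma(S)$ of a system $S$ is the smallest fraction of variables left unassigned by a consistent partial assignment. Thus $\gamma(S)=0$ exactly when $S$ is satisfiable. We will create a small deficit, amplify it to nearly 1, and convert it into cost.

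By the Schwartz–Zippel lemma, distinct polynomials of total degree at most $D$ agree on at most a fraction $D/q$ of all points. We use it in the following form:

> (∗) Polynomials of total degree at most $d^2$ that agree on more than half of all points are identical.

Call a polynomial *low* if its degree in each variable is less than $d$. A point is *bad* for $f:\mathbb F^k\to\mathbb F$ if the restriction of $f$ to some axis-parallel line through that point is not a low polynomial.

**Lemma 1.** *Let $0\le k\le d$ and $\varepsilon_k=(2d-k)d^{-7}$. If at most a fraction $\varepsilon_k$ of the points are bad for $f:\mathbb F^k\to\mathbb F$, then $f$ differs from some low polynomial on at most a fraction $d^{-2}$ of the points.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Call $a\in\mathbb F$ *good* if at most a fraction $\varepsilon_{k-1}$ of the slice $\mathbb F^{k-1}\times\{a\}$ is bad. By Markov's inequality, the good elements form a fraction at least $1-\varepsilon_k/\varepsilon_{k-1}\ge1/(2d)$ of $\mathbb F$. For each good $a$, induction gives a low polynomial $P_a$ that differs from $f(\cdot,a)$ on at most a fraction $d^{-2}$ of the slice. Choose $d$ good elements $b$, and interpolate a low polynomial $P$ with $P(\cdot,b)=P_b$ for each of them.

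Let $a$ be any good element. For a fraction at least $1-\varepsilon_k-(d+1)d^{-2}>1/2$ of all $w\in\mathbb F^{k-1}$, the function $f(w,\cdot)$ is low, and $f(w,b)=P_b(w)$ holds both for the chosen elements $b$ and for $b=a$. For these $w$ we have $f(w,\cdot)=P(w,\cdot)$, and so $P(w,a)=P_a(w)$. By (∗), $P(\cdot,a)=P_a$. Hence $f$ agrees with $P$ on a fraction $\alpha\ge(1-d^{-2})/(2d)\ge1/(4d)$ of all points.

To improve this bound, pick two independent uniform points, and walk from the first to the second by changing the coordinates in order. With probability at least $\alpha(1-\alpha)$, some step leads from a point with $f=P$ to a point with $f\ne P$. The starting point of such a step is either bad, or one of fewer than $d$ roots of $f-P$ on the line of the step. Each of the $k$ steps starts at a uniformly distributed point, so

$$\alpha(1-\alpha)\le k(\varepsilon_k+d/q)\le3d^{-5}.$$

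It follows that $1-\alpha\le12d^{-4}\le d^{-2}$. ∎

**Lemma 2.** *There is an absolute integer constant $\kappa$ such that, given $\widehat G$, one can construct in polynomial time a system $S$ of arity 3 with $\gamma(S)=0$ if $\widehat G$ is 3-colorable, and $\gamma(S)\ge t^{-\kappa}$ otherwise. The number of variables is a power of $q$.*

*Proof.* Adding isolated vertices, identify the vertex set of $\widehat G$ with $I^t$. Let $M(x,y)$ be the polynomial of degree less than $t$ in each variable that equals the adjacency matrix on $I^t\times I^t$. Put $Z(\xi)=\prod_{\lambda\in I}(\xi-\lambda)$.

Consider tables $A:\mathbb F^t\to\mathbb F$ and $B_1,\dots,B_{2t}:\mathbb F^{2t}\to\mathbb F$. The *test at* $z=(x,y)\in\mathbb F^{2t}$ checks that $x$ is not bad for $A$, that $z$ is not bad for any $B_i$, and that

$$M(x,y)\,\bigl((A(x)-A(y))^2-1\bigr)=\sum_{i=1}^{2t}Z(z_i)\,B_i(z).\tag{1}$$

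Being low on a line amounts to $q-d$ linear interpolation equations. So a test is a list of equations that can be evaluated with $t^{O(1)}$ additions and multiplications, the values $M(z)$ and $Z(z_i)$ being precomputed constants.

Give each test its own variables: a copy of each table entry it reads, and one variable for each intermediate result. Constraints of arity at most 3 express its operations and equations. Add an equality constraint between any two copies of the same entry, and pad with unconstrained variables up to the next power of $q$. The resulting system $S$ has at most $q^{2t}t^{O(1)}$ variables.

Suppose that $\widehat G$ has a proper coloring with colors $0,1,-1\in\mathbb F$. Let $A$ interpolate it, with degree less than $t$ in each variable. In characteristic 3, distinct colors differ by $\pm1$, so the left side of (1) is a low polynomial vanishing on $I^{2t}$. Divide it by $Z(z_1)$, divide the remainder by $Z(z_2)$, and so on. The quotients $B_i$ are low. The last remainder has degree less than $t$ in each variable and vanishes on $I^{2t}$, so it is zero. All tests therefore pass, and $S$ is satisfiable.

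Conversely, suppose that a consistent partial assignment omits at most $d^{-6}q^{2t}$ variables. The assigned copies of each entry agree, so they define tables $A$ and $B_i$, with any remaining entries set to 0. These tables pass every test whose variables are all assigned, hence all but a fraction $d^{-6}$ of the tests. As $d^{-6}\le\varepsilon_k$ for $k\le d$, Lemma 1 applies to each table.

Replace each table by the resulting low polynomial. For uniform $z$, equation (1) involves $2t+2$ entries, each at a uniform position. It therefore still holds with probability at least $1-d^{-6}-(2t+2)d^{-2}>1/2$. Both sides have total degree at most $2t^2+2td<d^2$, so by (∗) it holds everywhere. Its right side vanishes on $I^{2t}$, and thus $A(x)-A(y)=\pm1$ on every edge of $\widehat G$. On each connected component, $A$ takes values in a single coset of $\{0,1,-1\}$ and is a proper 3-coloring.

If $\widehat G$ is not 3-colorable, more than $d^{-6}q^{2t}$ variables must therefore be omitted. This is a fraction at least $t^{-\kappa}$ for a suitable constant $\kappa$. ∎

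The next lemma is the key step. It multiplies a small deficit by a factor of order $t$.

**Lemma 3.** *Fix $k$. Given a system $S$ of arity $k$ with $q^D$ variables, one can construct, in time polynomial in $n$ and the size of $S$, a system $S'$ of arity $2k$ with $q^{2D+t}$ variables such that $\gamma(S')=0$ if $\gamma(S)=0$, and otherwise*

$$\frac1{\gamma(S')}\le1+\frac3t\cdot\frac1{\gamma(S)}.$$

*Proof.* Write the old variables as $X_v$, for $v\in\mathbb F^D$. For $a,b\in\mathbb F^D$ and $r\in\mathbb F^I$, create a variable $Y_{a,b,r}$ with intended value $\sum_{\lambda\in I}r_\lambda X_{a+\lambda b}$. Whenever $r$ and $r'$ differ exactly in coordinate $\lambda$, call the expression

$$\frac{Y_{a,b,r}-Y_{a,b,r'}}{r_\lambda-r'_\lambda}$$

a *reading* of $X_{a+\lambda b}$. For every constraint of $S$ and every choice of one reading for each of its variables, put into $S'$ the constraint obtained by substituting these readings. Since $k$ is fixed, there are polynomially many such constraints. If $S$ is satisfiable, the intended values satisfy $S'$.

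Now let $\gamma(S)>0$, and take any consistent partial assignment of $S'$. If $X_v$ has a reading whose two variables are both assigned, give $X_v$ the value of one such reading, chosen arbitrarily. This partial assignment of $S$ is consistent, because $S'$ contains every combination of readings. So it omits a fraction $\beta\ge\gamma(S)$ of the old variables.

For uniform $a$ and $b$, let $R$ count the $\lambda\in I$ for which $X_{a+\lambda b}$ is omitted. If there is such a $\lambda$, then every line of $\mathbb F^I$ in coordinate direction $\lambda$ contains at most one $r$ with $Y_{a,b,r}$ assigned. Thus, whenever $R>0$, a fraction at least $1-1/q$ of the variables $Y_{a,b,\cdot}$ are unassigned.

The points $a+\lambda b$ are uniform and pairwise independent, so $\mathbf E[R]=t\beta$ and $\mathbf E[R^2]\le t\beta+(t\beta)^2$. By Cauchy–Schwarz, $\Pr[R>0]\ge t\beta/(1+t\beta)$. Using $q>t$ and $\gamma(S)\le1$, we conclude that

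$$\frac1{\gamma(S')}\le\frac q{q-1}\Bigl(1+\frac1{t\,\gamma(S)}\Bigr)\le1+\frac3{t\,\gamma(S)}.\qquad∎$$

It remains to make each unassigned variable cost one extra unit.

**Theorem 2 (Hardness of Approximating the Cost).** *For every fixed $0<\varepsilon\le1$, Cost Optimization on general graphs is NP-hard to approximate within a factor of $2-\varepsilon$, even with no terminals and with costs and utilities in {0, 1}. In particular, this holds for the factor 1.36.*

*Proof.* Apply Lemma 2, and then apply Lemma 3 exactly $\kappa+1$ times. This takes polynomial time and yields a system $S$ of constant arity with, say, $N$ variables. If $\widehat G$ is 3-colorable, then $S$ is satisfiable. Otherwise,

$$\frac1{\gamma(S)}\le\sum_{j=0}^{\kappa}\Bigl(\frac3t\Bigr)^j+\Bigl(\frac3t\Bigr)^{\kappa+1}t^\kappa=1+O(1/t).$$

Create an option $(X,a)$ for each variable $X$ and each $a\in\mathbb F$, and create the following prizes:

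- a root, adjacent to all options;
- for each variable $X$, a prize adjacent to all options $(X,a)$;
- for each constraint and each tuple $(a_X)$ of values that violates it, a prize adjacent to all options $(X,a)$ with $X$ in the constraint and $a\ne a_X$.

This graph is connected and has polynomial size. A satisfying assignment selects $N$ options that include a neighbor of every prize. Together with the prizes, they form a connected subgraph of utility $U$ and cost $N$.

Conversely, let $H$ be connected with utility at least $U$. It contains at least one option for each variable. Assign $X=a$ whenever $(X,a)$ is the only option for $X$ in $H$. This partial assignment is consistent, since a violated constraint would give a prize with no neighbor in $H$. Hence at least $\gamma(S)N$ variables have two or more options in $H$, and $H$ costs at least $(1+\gamma(S))N$.

The optimum is therefore $N$ if $\widehat G$ is 3-colorable, and at least $(2-O(1/t))N$ otherwise. For all sufficiently large $n$, a $(2-\varepsilon)$-approximation distinguishes the two cases. ∎

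## 5 Summary and Discussion

We have derived both hardness theorems of [8] from Satisfiability and 3-Coloring, using only 0/1 weights. The planar proof replaces a chain of reductions by one construction and one count. The approximation proof replaces the PCP theorem and the Dinur–Safra analysis by three elementary lemmas. Both reductions remain valid if any set of prizes is declared to be terminals.

The second proof is short because the cost of a subgraph depends on the number of unassigned variables, while constraints are free. We can therefore include every combination of readings, and a single surviving reading of a variable is enough. For the same reason, the argument gives no constant lower bound on the fraction of violated constraints, and it does not prove the PCP theorem. Its running time is a polynomial of very large degree, and it does not reach the logarithmic factor that follows from [12].
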